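# Blind Overcomplete Block Term Decomposition with Bounded Blocks and Generic Factors via a Matrix Polynomial in Anticommuting Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the blind block term decomposition (BTD) of a third order tensor, and its special case general joint block diagonalization (GJBD), when no factor matrix has full column rank. The number and sizes of the blocks are unknown, but a fixed bound $d$ on the sizes is given. Under two rank conditions on a matrix polynomial in anticommuting variables, two null space computations reduce the problem to an ordinary block diagonalization.

As a consequence, for large $n$, a constant number of generic matrices $A_i=\sum_jU_jD_{ij}U_j^{\star}$ of order $n$, with blocks of sizes $d_j\le d$, determine their terms in polynomial time and exact arithmetic whenever
$$\sum_j d_j\Big(1-\binom{2d_j}{d_j}4^{-d_j}\Big)\le(1-\varepsilon)n .$$
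No rank-additive flattening $\sum_iA_i\otimes B_i$ exists once this sum exceeds $n$. The recovery theorem covers rectangular matrices and arbitrary indecomposable cores of bounded size. For GJBD, and more generally for a fixed list of cores with scalar center and a bounded aspect ratio, the method tolerates inverse polynomial noise when the factors are Gaussian perturbations of arbitrary bounded matrices.

**Key words.** block term decomposition, general joint block diagonalization, matrix polynomial, Koszul flattening, smoothed analysis.

**MSC.** 15A69, 15A75, 65F15.

## 1 Introduction

Joint block diagonalization splits several matrices into common diagonal blocks. It is a special case of the block term decomposition of a tensor [8]. In independent subspace analysis [7], [21], the matrices are covariance or cumulant matrices of the sensors, and each block is a group of dependent sources. The problem is *blind* if the groups are unknown, and *overcomplete* if the sources outnumber the sensors. This paper treats both difficulties together.

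We begin with the definitions.

**Definition 1.1.** A *core* of size $(a,b,c)$ is a tuple $\mathcal G=(G^{(1)},\dots,G^{(c)})$ of linearly independent $a\times b$ matrices with no common left or right null vector. Its algebra is
$$\mathcal N(\mathcal G)=\{(Y,Z)\mid YG^{(k)}=G^{(k)}Z\text{ for all }k\}.$$
The core is *connected* if $0$ and $1$ are the only central idempotents of this algebra. It has *scalar center* if the center of this algebra is $\mathbb C$.

Every core that is not equivalent to a block diagonal one is connected. A basis of all $a\times b$ matrices, a basis of the symmetric matrices, and the single matrix $I_\ell$ are cores with scalar center.

**Definition 1.2.** A *decomposition* of $A_1,\dots,A_m\in\mathbb C^{n_1\times n_2}$ with cores $\mathcal G_j$ of sizes $(a_j,b_j,c_j)$ is a representation
$$A_i=\sum_{j=1}^tU_jD_{ij}V_j^{\mathrm T},\qquad D_{ij}=\sum_{k=1}^{c_j}C_j(i,k)\,G_j^{(k)}.\tag{1.1}$$
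Its *factors* are the matrices $U_j,V_j,C_j$. Its $j$th *term* is $(U_jD_{ij}V_j^{\mathrm T})_{i=1}^m$. The factors are *congruent* if $V_j=U_j$ for all $j$, or $V_j=\overline{U_j}$ for all $j$. They are *free* if no such constraint is imposed.

**The blind BTD problem.** Given the slices $A_i$ and a bound $d\ge a_j,b_j$, find $t$ and the terms.

**The GJBD problem.** This is the case of congruent factors, with $n_1=n_2=n$ and $a_j=b_j=d_j$, in which the $D_{ij}$ range over all general, all symmetric or all Hermitian matrices. We allow $\sum_jd_j>n$.

Algebraic methods for blind problems use either an algebra such as $\mathcal N$ [3], [4], [5], [11], [19], or the eigenvectors of a matrix polynomial. Cai, Cheng and Shi [2] develop the second approach, and ask whether it can compute a blind BTD. Both approaches rest on factor matrices of full column rank. The rank conditions have been relaxed for terms with $c_j=1$ when many slices are available [10], [14].

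The closest results for a fixed number of slices concern rank-one terms. Koiran [15] decomposes generic tensors of rank up to $4n/3$ by extending the slices to commuting matrices. Kothari, Moitra and Wein [16] reach $(1-\varepsilon)(n_1+n_2)$, for bounded $n_2/n_1$, using the Koszul flattenings of Landsberg and Ottaviani [17]. They show that flattenings of this type can go no further. They leave stability under noise open, a question raised for overcomplete tensors in [1]. Much larger ranks can be handled for random factors and many slices [18], but those methods depend on near orthogonality.

We use the flattening of [16] and, like [15], enlarge the slices. The new step is a linear procedure that produces the enlarged block diagonal slices without knowledge of the cores. For bounded block sizes it gives three results.

1. Generic blind BTD with connected cores is solvable in polynomial time up to an explicit total weight of the cores (Theorems 3.1 and 3.2). This answers the question of [2] for such cores, well beyond full column rank. For GJBD with large $n$ and a constant number of slices, the condition is
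$$\sum_j d_j\Big(1-\binom{2d_j}{d_j}4^{-d_j}\Big)\le(1-\varepsilon)n.\tag{1.2}$$
2. Condition (1.2) is optimal, up to $\varepsilon$, among rank-additive flattenings $\sum_iA_i\otimes B_i$ (Theorem 3.3).
3. For a fixed list of cores with scalar center and bounded $n_2/n_1$, the method is stable in the smoothed model of [1] throughout the same range (Theorem 3.4). Rank-one terms are included.

We know of no earlier polynomial-time method for generic GJBD with blocks of size at least two, a fixed number of slices, and $\sum_jd_j\ge(1+c)n$ for a constant $c>0$.

Section 2 introduces the matrix polynomial. Section 3 contains the main results. Sections 4 and 5 give the method and examples, and Section 6 concludes.

**Notations.** The symbol $(\cdot)^\star$ denotes the transpose or the conjugate transpose, and $(\cdot)^*$ the latter. Norms are Euclidean or spectral. *Generic* means outside a set of measure zero, and the parameters may be real or complex. Operations are counted in exact arithmetic, with eigenvalue computations allowed, as in [15], [16].

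## 2 Preliminary and motivation

Let $\Lambda=\bigoplus_s\Lambda^s$ be the complex exterior algebra on $e_1,\dots,e_q$, with orthonormal monomial basis $e_I$. For $m=q$, define
$$A=\sum_{i=1}^qe_iA_i,\qquad G_j=\sum_{i=1}^qe_iD_{ij}.$$
The entries of $G_j$ lie in the range of $C_j$, viewed as a subspace of $\Lambda^1$. With $U=[U_1,\dots,U_t]$, $V=[V_1,\dots,V_t]$ and $G=\operatorname{diag}(G_1,\dots,G_t)$, equation (1.1) reads $A=UGV^{\mathrm T}$.

An $a\times b$ matrix $F$ over $\Lambda^1$ defines the *Koszul flattening*
$$F^{[s]}:(\Lambda^s)^b\to(\Lambda^{s+1})^a,\qquad y\mapsto F\wedge y.$$
We denote its range by $M_s(F)$, and put $\mathcal N(F)=\{(Y,Z)\mid YF=FZ\}$. Independence of rows or columns of $F$ always means independence over $\mathbb C$. We use three elementary facts.

**(F1)** Under the pairings $\Lambda^s\times\Lambda^{q-s}\to\Lambda^q$, the transpose of $F^{[s]}$ is $\pm(F^{\mathrm T})^{[q-s-1]}$. Hence $\operatorname{rank}A^{[s]}=\operatorname{rank}G^{[s]}$ if and only if $U$ is injective on $M_s(G)$ and $V$ is injective on $M_{q-s-1}(G^{\mathrm T})$. In that case $M_s(A)=UM_s(G)$.

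**(F2)** If $y$ has degree $s+1<q$, then $\sum_i\|y\wedge e_i\|^2=(q-s-1)\|y\|^2$. So a bound $\|Uy\|\ge\gamma\|y\|$ on $M_{s+1}(G)$ implies the same bound on $M_s(G)$.

**(F3)** For a core $\mathcal G$ of size $(a,b,c)$, let $\mu_k$ be the dimension of $M_k(\sum_le_lG^{(l)})$, computed in $c$ variables. If $G_j$ has this core and $C_j$ has full column rank, a change of variables gives
$$\dim M_s(G_j)=\sum_k\mu_k\binom{q-c}{s-k}.$$

For $0<\theta<1$, define the *weight* of the core as
$$\omega_\theta(\mathcal G)=\sum_{k=0}^{c-1}\mu_k\,\theta^k(1-\theta)^{c-1-k}.\tag{2.1}$$
By (F3) and the binomial theorem, this sum is unchanged when unused variables are added and $c$ is increased accordingly.

To see why the variables should anticommute, consider the symmetric core
$$F=\begin{bmatrix}e_1&e_2\\e_2&e_3\end{bmatrix}.$$
In commuting variables $F$ is nonsingular, so $n/2$ such blocks already fill a matrix of order $n$. In $\Lambda$, however, $F$ annihilates $(e_1\wedge e_2,0)^{\mathrm T}$. One finds $(\mu_0,\mu_1,\mu_2)=(2,6,2)$. For $q=8$, the matrix $F^{[3]}$ has 112 columns but rank 90. Each block therefore occupies less room, and more than $n/2$ blocks can remain independent.

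## 3 Main results

Subsection 3.1 treats the exact problem, Subsection 3.2 the range in which the method applies, and Subsection 3.3 the approximate problem.

### 3.1 On exact blind BTD problem

For a matrix $F$ over $\Lambda^1$ with $a$ rows, define its *saturation*
$$\operatorname{Sat}_s(F)=\{y\in(\Lambda^1)^a\mid y\wedge w\in M_s(F)\text{ for all }w\in\Lambda^s\}.$$
This space contains the columns of $F$. The next two lemmas show that it also restores the columns lost in the multiplication by $V^{\mathrm T}$.

**Lemma 3.1.** *Let $F$ have independent columns and entries in a subspace $\mathcal C\subset\Lambda^1$, where $s+\dim\mathcal C+1\le q$. Let $z:\Lambda^s\to M_s(F)$ be linear, and suppose that*
$$z(w_1\wedge\dots\wedge w_s)\wedge w_i=0\quad\text{for all }w_1,\dots,w_s\in\Lambda^1\text{ and all }i.\tag{3.1}$$
*Then there is a constant vector $v$ such that $z(w)=Fv\wedge w$ for all $w$.*

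*Proof.* Call $w=w_1\wedge\dots\wedge w_s$ *transversal* if its factors are independent modulo $\mathcal C$. For such a $w$, extend the factors to a basis of a complement of $\mathcal C$, with monomials $w_I$. Then
$$z(w)=\sum_{|I|\le s}(F\wedge y_I)\wedge w_I,$$
where $y_I$ has entries in $\Lambda^{s-|I|}(\mathcal C)$. By (3.1), $F\wedge y_I=0$ unless $I$ contains each of $1,\dots,s$. Thus $z(w)=Fv(w)\wedge w$ for a unique constant vector $v(w)$.

Let $w'$ be obtained from $w$ by replacing one factor, and suppose that the $s+1$ vectors involved are independent modulo $\mathcal C$. Then $w+w'$ is a transversal product. Comparing coefficients in $z(w+w')=z(w)+z(w')$ gives $v(w)=v(w+w')=v(w')$.

Now take any two transversal products. Replace their factors, one at a time, by the same generic vectors. Since $s+1+\dim\mathcal C\le q$, every replacement is of the above kind. So $v(w)$ is constant. The monomials in a generic basis of $\Lambda^1$ are transversal and span $\Lambda^s$, which finishes the proof. ∎

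**Lemma 3.2.** *Let $A=UGV^{\mathrm T}$, where each $G_j$ has independent columns and entries in a space of dimension at most $q-s-1$. Suppose that $U$ is injective on $M_{s+1}(G)$ and $V$ is injective on $M_{q-s-1}(G^{\mathrm T})$. Then the columns of $UG$ form a basis of $\operatorname{Sat}_s(A)$.*

*Proof.* By (F1) and (F2), $U$ maps $M_s(G)=\bigoplus_jM_s(G_j)$ isomorphically onto $M_s(A)$. Hence the columns of $UG$ lie in $\operatorname{Sat}_s(A)$. If $UGv=0$, then $Gv\wedge w=0$ for all $w\in\Lambda^s$, so $v=0$.

Conversely, let $y\in\operatorname{Sat}_s(A)$. Then $y\wedge w=Uz(w)$ for a linear map $z=(z_j)$ into $M_s(G)$. If $w_i$ is a factor of $w$, then $U(z(w)\wedge w_i)=0$. Injectivity on $M_{s+1}(G)$ shows that every $z_j$ satisfies (3.1). By Lemma 3.1, $z(w)=Gv\wedge w$ for some $v$. Therefore $(y-UGv)\wedge w=0$ for all $w\in\Lambda^s$, and $y=UGv$. ∎

**Theorem 3.1.** *Let (1.1) hold with $m=q$ and connected cores. Assume that all $C_j$ and all $[C_j,C_l]$, $j\ne l$, have full column rank. Let $c_j\le p\le q-c_j-1$ for all $j$, and assume that*
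$$\operatorname{rank}A^{[s]}=\sum_j\operatorname{rank}G_j^{[s]}\qquad\text{for }s=p,\ p+1.\tag{3.2}$$
*Let the columns of $B$ be a basis of $\operatorname{Sat}_p(A)$, and let the columns of $H^{\mathrm T}$ be a basis of $\operatorname{Sat}_{q-p-1}(B^{\mathrm T})$. Define constant matrices $R$ and $L$ by $A=BR$ and $B=LH$. Then the following hold.*

*(a) There are nonsingular $P,Q$ with $H=PGQ$, $L=UP^{-1}$ and $R=Q^{-1}V^{\mathrm T}$.*

*(b) The center of $\mathcal N(H)$ has exactly $t$ primitive idempotents $(Y_j,Z_j)$, and the terms are $LY_jHR$.*

*(c) Every decomposition of $A$ with the same cores has the same terms, up to order.*

*Proof.* (a) By (3.2), (F1) and Lemma 3.2, $B=UGQ$ with $Q$ nonsingular. Apply Lemma 3.2 again, to $B^{\mathrm T}=Q^{\mathrm T}G^{\mathrm T}U^{\mathrm T}$ with $s=q-p-1$. Its hypotheses hold because $c_j\le p$, $Q$ is nonsingular, and $U$ is injective on $M_p(G)$. This gives $H=PGQ$. The formulas for $R$ and $L$ follow because $B$ has independent columns and $H$ has independent rows.

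(b) The equation $YG=GZ$ splits into the equations $Y_{lj}G_j=G_lZ_{lj}$. For $l\ne j$, the two sides have entries in the ranges of $C_j$ and $C_l$, which intersect trivially. So both sides vanish, and $Y_{lj}=0$, $Z_{lj}=0$. Hence
$$\mathcal N(H)\cong\mathcal N(G)=\bigoplus_j\mathcal N(\mathcal G_j).$$
The cores are connected, so the primitive central idempotents are the block projectors, transported by $P$ and $Q$. By (a), $LY_jHR=U_jG_jV_j^{\mathrm T}$.

(c) Let $A=U'G'V'^{\mathrm T}$ be another decomposition with the same cores. Each $G_j'$ is a limit of matrices obtained from $G_j$ by invertible changes of variables. Thus
$$\operatorname{rank}(G_j')^{[s]}\le\operatorname{rank}G_j^{[s]},\qquad\dim\mathcal N(G_j')\ge\dim\mathcal N(G_j).$$
Remove dependent rows and columns from the $G_j'$, adjusting the factors. The first inequality shows that the resulting decomposition also satisfies (3.2). The proof of (a) applies to it, so its block diagonal matrix is equivalent to $H$. Comparing sizes, we see that nothing was removed.

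The second inequality now gives $\dim\mathcal N(G')=\dim\mathcal N(H)\le\sum_j\dim\mathcal N(G_j')$. So $\mathcal N(G')=\bigoplus_j\mathcal N(G'_j)$. The block projectors of $G'$ therefore yield $t$ nonzero orthogonal central idempotents of $\mathcal N(H)$. These must be the $(Y_j,Z_j)$, and the terms agree. ∎

The construction uses neither $t$ nor the cores. So any two decompositions that satisfy the hypotheses for the same $p$ have the same terms, even if their sizes are not assumed to agree.

### 3.2 On the threshold

We now determine when (3.2) holds. Toss a coin that shows heads with probability $\theta$, until $a$ heads or $b$ tails have appeared. Let $\omega_\theta(a,b)$ be the expected number of tosses. It vanishes if $ab=0$, and otherwise
$$\omega_\theta(a,b)=1+\theta\,\omega_\theta(a-1,b)+(1-\theta)\,\omega_\theta(a,b-1).\tag{3.3}$$
For a fair coin, the identity $\sum_{k=0}^d\binom{d+k}k2^{-d-k}=1$ gives
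$$\omega_{1/2}(d,d)=2d\sum_{k=0}^{d-1}\binom{d+k}{k}2^{-d-k}=2d\Big(1-\binom{2d}d4^{-d}\Big).\tag{3.4}$$

**Lemma 3.3.** *Every core of size $(a,b,c)$ satisfies $\omega_\theta(\mathcal G)\le\omega_\theta(a,b)$.*

*Proof.* Compute the weight in $q=ab$ variables. By semicontinuity of rank, it suffices to treat the matrix $F=[x_{\alpha\beta}]$ whose entries are these variables. Order monomials lexicographically, with $x_{11}>x_{12}>\dots>x_{ab}$.

For $v\in\mathbb C^b$, put $\pi(v)=(Fv)_1\wedge\dots\wedge(Fv)_a$. Then $F\wedge(v\pi(v))=0$. Given $\beta_1\le\dots\le\beta_a\le\beta$, the coefficient of $v_{\beta_1}\cdots v_{\beta_a}v_\beta$ in $v\pi(v)$ is therefore a null vector of $F$. Its last nonzero entry is entry $\beta$, with leading monomial $x_{1\beta_1}\wedge\dots\wedge x_{a\beta_a}$. Let $I$ be any set of variables containing these $a$ variables. Multiplying by the other members of $I$, we get a null vector whose last nonzero entry is entry $\beta$, with leading monomial $x_I$. Null vectors with distinct pairs $(I,\beta)$ are independent.

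Given $I$, start a walk at position $(1,1)$ of $F$. Move down if the current variable lies in $I$, and right otherwise. Stop on leaving the matrix, and let $T(I)$ be the number of right moves. If $T(I)<b$, the down moves provide a sequence $\beta_1\le\dots\le\beta_a=T(I)+1$. In every case $I$ belongs to at least $b-T(I)$ of the above pairs. Hence
$$\dim M_s(F)\le\sum_{|I|=s}T(I).$$

Multiply by $\theta^s(1-\theta)^{q-s}$ and sum over $s$. The left side becomes $1-\theta$ times the weight of $F$. The right side becomes the expected number of tails, which is $(1-\theta)\omega_\theta(a,b)$ by Wald's identity. ∎

**Lemma 3.4.** *Let $\nu=\binom qr$ and $0<\eta<1$. Let $S_j\subset(\Lambda^r)^{a_j}$ be subspaces with $a_j\le d$. Suppose that*
$$\sum_j\dim S_j\le(1-\eta)n\nu,\qquad n\ge6d\eta^{-2}\log(2\nu).$$
*Then there are $g_j\in GL_q$ and $U_j\in\mathbb C^{n\times a_j}$ such that $(y_j)\mapsto\sum_jU_jg_jy_j$ is injective on $\bigoplus_jS_j$. Here $g_j$ acts on $\Lambda$ by a change of variables.*

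*Proof.* The tuples $(S_j)$ for which the conclusion holds form an open subset of a product of Grassmannians. This subset is invariant under $GL_q\times GL_{a_j}$ in each factor. Let $f_\alpha$ be the standard basis of $\mathbb C^{a_j}$. The diagonal torus acts on the vectors $e_If_\alpha$ with distinct characters, so the orbit closure of $S_j$ contains a subspace spanned by such vectors. We may therefore assume that every $S_j$ is spanned by such vectors.

Choose the $g_j$ to be independent random permutations. Let $X_{jI}$ count the $\alpha$ with $e_If_\alpha\in g_jS_j$. Then $0\le X_{jI}\le d$ and $\mathbb EX_{jI}=\dim S_j/\nu$. The Chernoff bound, with $n/(1+\eta)$ as an upper bound for the mean, gives
$$\Pr\Big[\sum_jX_{jI}>n\Big]\le e^{-\eta^2n/(6d)}\le\frac1{2\nu}.$$
So some choice has $\sum_jX_{jI}\le n$ for every $I$. The map is then a direct sum, over $I$, of matrices made of at most $n$ distinct columns of $U$. It is injective for generic $U$. ∎

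**Theorem 3.2.** *For every $d$ and $0<\varepsilon<1$ there is a constant $K$ with the following property. Let the cores be connected, with $a_j,b_j\le d$. Put $\theta=n_1/(n_1+n_2)$, and assume that*
$$n_2\ge n_1\ge K\log(2n_2),\qquad m\ge K\frac{n_2}{n_1},\qquad\sum_j\omega_\theta(\mathcal G_j)\le(1-\varepsilon)(n_1+n_2).\tag{3.5}$$
*Then, for generic free or congruent factors, every decomposition with the same cores has the same terms. A randomized algorithm that is given only the slices, $d$ and $\varepsilon$ finds these terms with probability one. For fixed $d$ and $\varepsilon$, its cost is polynomial in $m$ and $n_2$.*

*Proof.* Take $p>d^2$ and $q=\lceil p/\theta\rceil\ge2p$. For $s\in\{p,p+1\}$ and $k\le c\le d^2$,
$$\frac{\binom{q-c}{s-k}}{\binom qs}\le\Big(\frac{p+1}{q-c}\Big)^k\Big(\frac{q-p}{q-c}\Big)^{c-k}\le(1+o(1))\,\theta^k(1-\theta)^{c-k}.$$
Here $o(1)\to0$ as $p\to\infty$, uniformly in $0<\theta\le1/2$. Likewise $\binom q{p+1}/\binom q{p+2}\le(1+o(1))\theta/(1-\theta)$. By (F1), (F3) and (3.5), we can fix $p=p(d,\varepsilon)$ so that
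$$\begin{aligned}\sum_j\dim M_{p+1}(G_j)&\le(1-\tfrac\varepsilon2)\,n_1\binom q{p+2},\\ \sum_j\dim M_{q-p-1}(G_j^{\mathrm T})&\le(1-\tfrac\varepsilon2)\,n_2\binom q{q-p}.\end{aligned}\tag{3.6}$$
Both binomial coefficients are at most $q^{p+2}$, and $q\le3pn_2/n_1$. For large $K$, we therefore have $m\ge q$, and Lemma 3.4 applies to both families with $\eta=\varepsilon/2$.

First let $m=q$. Replacing $C_j$ by $g_jC_j$ replaces $M_s(G_j)$ by $g_jM_s(G_j)$. So Lemma 3.4 shows that $U$ is injective on $M_{p+1}(G)$ outside the zero set of a nonzero polynomial in $U$ and the $C_j$. The corresponding statement holds for $V$ on $M_{q-p-1}(G^{\mathrm T})$. Neither condition involves both $U$ and $V$, so both also hold for generic congruent factors. By (F1) and (F2), (3.2) holds. The other hypotheses of Theorem 3.1 hold generically because $c_j\le d^2<p\le q/2$.

The saturations, the algebra $\mathcal N(H)$ and its center are null spaces of matrices of polynomial size. The center of $\mathcal N(\mathcal G_j)$ is a local algebra, so a central element $(Y,Z)$ has a single eigenvalue on each block. For a Gaussian central element these $t$ eigenvalues are almost surely distinct. The spectral projectors of $Y$ are then the $Y_j$.

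If $m>q$, apply this argument to the slices $1,\dots,q-1,i$, for each $i\ge q$. Generically, the $(1,2)$ entries of the first slices of the terms are distinct. They match the terms from different runs, which proves recovery and uniqueness for all $m$ slices. ∎

**Corollary 3.1.** *Fix $d$ and $\varepsilon$, and let $m,n\ge K(d,\varepsilon)$. A generic GJBD problem with $d_j\le d$ that satisfies (1.2) has unique terms for its block sizes. These terms can be found blindly in polynomial time.*

*Proof.* Combine Theorem 3.2, Lemma 3.3 and (3.4). ∎

Next we show that no other flattening of the same type does better. For rank-one terms this is proved in [16]. Our proof applies the maximal rank argument of Flanders [12], used by Fortin and Reutenauer [13], to Hankel versions of the rectangular blow-ups of Derksen and Makam [9].

**Theorem 3.3.** *Suppose that the span of each core contains all $a_j\times b_j$ Hankel matrices, as it does in GJBD. Let $U_j,V_j$ have full column rank. Let $B_1,\dots,B_m$ be matrices of any common size, not all zero. If, for generic $C_j$,*
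$$\operatorname{rank}\sum_iA_i\otimes B_i=\sum_j\operatorname{rank}\sum_i(U_jD_{ij}V_j^{\mathrm T})\otimes B_i,\tag{3.7}$$
*then $\sum_j\omega_\theta(a_j,b_j)\le n_1+n_2$, where $\theta=n_1/(n_1+n_2)$.*

*Proof.* Let $\mathcal B$ be the span of the $B_i$. Call a pair of subspaces $(\mathcal X,\mathcal Y)$ a *cover* if $\mathcal B\mathcal X\subset\mathcal Y$. Let $\kappa>0$ be the minimum of $\theta\dim\mathcal Y+(1-\theta)\operatorname{codim}\mathcal X$ over all covers. For a minimizing cover, the left side of (3.7) is at most
$$n_1\dim\mathcal Y+n_2\operatorname{codim}\mathcal X=(n_1+n_2)\kappa.$$

Let $h(a,b)$ be the largest rank of an $a\times b$ block Hankel matrix with blocks in $\mathcal B$. The $j$th summand in (3.7) is at least $h(a_j,b_j)$. It remains to prove that $h(a,b)\ge\kappa\,\omega_\theta(a,b)$.

Let $\Gamma$ be a generic block Hankel matrix of this kind. Let $\mathcal X$ be the projection of $\ker\Gamma$ onto the last block, and let $\mathcal Y=\{y\mid(0,\dots,0,y)\in\operatorname{range}\Gamma\}$. Deleting the last block column or row of $\Gamma$ shows that
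$$\operatorname{codim}\mathcal X=h(a,b)-h(a,b-1),\qquad\dim\mathcal Y=h(a,b)-h(a-1,b).$$
A matrix whose only nonzero block lies in $\mathcal B$ and sits at position $(a,b)$ is block Hankel. It must map $\ker\Gamma$ into $\operatorname{range}\Gamma$, since otherwise adding a small multiple of it would increase the rank of $\Gamma$. Thus $(\mathcal X,\mathcal Y)$ is a cover, and
$$h(a,b)\ge\kappa+\theta\,h(a-1,b)+(1-\theta)\,h(a,b-1).$$
Induction with (3.3) completes the proof. ∎

### 3.3 On approximate blind BTD problem

For $0<\sigma\le1$, call a matrix *$\sigma$-perturbed* if it is a fixed complex matrix with entries of modulus at most one, plus independent real $N(0,\sigma^2)$ entries.

The Carbery–Wright inequality [6] states that a nonzero real polynomial $f$ of degree at most $k$ in standard Gaussians satisfies
$$\Pr\big[|f|\le\lambda(\mathbb Ef^2)^{1/2}\big]=O(k\lambda^{1/k}).$$
We use the following consequence. Let $f$ be a complex polynomial of degree at most $k$ in at most $k$ variables, and let $\phi\ne0$ be a coefficient of its top homogeneous part. For $\sigma$-perturbed $x$ and $\gamma=1/(2k)$,
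$$\mathbb E|f(x)|^{-\gamma}\le O_k(1)\,(\sigma^k|\phi|)^{-\gamma}.\tag{3.8}$$
Indeed, translation preserves the top part, and all norms on this space of polynomials are equivalent. One applies the inequality to the real or imaginary part of $f$ and integrates.

The main step is a quantitative form of Lemma 3.4.

**Lemma 3.5.** *Fix $q$, $d$ and $0<\eta<1$. There is a constant $K$ such that the following holds for $n\ge K$ and $\rho\ge n/\sigma$. Let $0<r<q$ and $\nu=\binom qr$. Let $S_j\subset(\Lambda^r)^{a_j}$ be nonzero subspaces with $a_j\le d$ and*
$$N:=\sum_j\dim S_j\le(1-\eta)n\nu.$$
*Let $g_j\in\mathbb C^{q\times q}$ and $U_j\in\mathbb C^{n\times a_j}$ be independent and $\sigma$-perturbed. With probability at least $1-1/\rho$,*
$$\Big\|\sum_jU_jy_j\Big\|\ge\rho^{-K}\|(y_j)\|\qquad\text{for all }y_j\in g_jS_j.$$

*Proof.* The constants $K_1,K_2,\dots$ depend only on $q,d,\eta$. Define
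$$\Phi:\bigoplus_jS_j\to\Lambda^r\otimes\mathbb C^n,\qquad(y_j)\mapsto\sum_jU_jg_jy_j.$$
Except with probability $\rho^{-2}$, the norms of $\Phi$ and of all $U_j$ are at most $\rho^{K_1}$. For a unit vector $w\in\Lambda^r$, let $\Phi_w$ be $\Phi$ followed by the orthogonal projection onto $w^\perp\otimes\mathbb C^n$.

*Step 1: subproblems of constant size.* Fix $n_0=\lceil24d\eta^{-2}\log(2\nu)\rceil$. Pack the blocks greedily into groups $J$ with
$$N_J:=\sum_{j\in J}\dim S_j\le(1-\eta/2)n_0\nu.$$
Every group but the last has $N_J\ge(1-3\eta/4)n_0\nu$. So for large $n$ there are at most $n/n_0$ groups. Give each group its own $n_0$ coordinates of $\mathbb C^n$. Let $\Phi^J$ and $\Phi^J_w$ be the corresponding diagonal blocks of $\Phi$ and $\Phi_w$, and let $U^J$ be the entries of $U$ that occur in them.

By Lemma 3.4, $\Phi^J$ is injective for some values of $U^J$ and the $g_j$. Since $\Lambda^r$ is irreducible under $GL_q$, it has a basis $h_1w,\dots,h_\nu w$ with $h_i\in GL_q$. The preimages under $\Phi^J$ of the spaces $h_iw\otimes\mathbb C^{n_0}$ are independent, so one of them has dimension at most $N_J/\nu$. After replacing each $g_j$ by $h_i^{-1}g_j$, that preimage is $\ker\Phi^J_w$.

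Hence some minor of $\Phi^J_w$ of order $\lceil(1-1/\nu)N_J\rceil$ is a nonzero polynomial. The choices of $w$, and of orthonormal bases of $w^\perp$ and of the $S_j$ with $j\in J$, range over finitely many compact sets. So the minor can be chosen to have a coefficient of modulus at least a positive constant. It is homogeneous in $U^J$, and also jointly in the $g_j$.

*Step 2: many singular values of $\Phi_w$ are large.* Fix $w$. The rows and columns of the chosen minors define a square submatrix of $\Phi_w$ of order at least $(1-1/\nu)N$. Let $\Delta_k$ be its leading principal minor formed from the first $k$ groups, with $\Delta_0=1$.

Let $J$ be the $k$th group. As a polynomial in $U^J$, the top part of $\Delta_k$ is $\Delta_{k-1}$ times the minor chosen for $J$. Moreover, $\Delta_{k-1}$ involves neither $U^J$ nor the $g_j$ with $j\in J$. Apply (3.8) first to $U^J$ and then to these $g_j$. For a constant $\gamma>0$, this gives
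$$\mathbb E|\Delta_k|^{-\gamma}\le\rho^{K_2}\,\mathbb E|\Delta_{k-1}|^{-\gamma}.$$
By Markov's inequality, the whole minor has modulus at least $\rho^{-K_3n}$, except with probability $\rho^{-n}$.

This minor is bounded by the product of the corresponding number of leading singular values of $\Phi_w$. Each of them is at most $\rho^{K_1}$. So for a suitable $\tau=\rho^{-K_4}$, at most $\eta n/2$ of them are below $2\tau$. Take a union bound over a net of unit vectors $w$ with mesh $\tau\rho^{-K_1}/2$, which has at most $\rho^{K_5}$ points. For large $n$, with a further failure probability of at most $\rho^{-2}$,
$$\text{every }\Phi_w\text{ has at least }(1-1/\nu)N-\eta n/2\text{ singular values}\ge\tau.\tag{3.9}$$

*Step 3: the cokernel sees every direction $w$.* Let $\mathcal Y=(\operatorname{range}\Phi)^\perp$ and $\tau'=\tau\rho^{-K_1}/4$. We claim that
$$w^*\otimes I:\mathcal Y\to\mathbb C^n\text{ has at least }\eta n/2\text{ singular values}\ge\tau'\tag{3.10}$$
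for every unit $w$.

Suppose not. Since $\dim\mathcal Y\ge n\nu-N$, there is a subspace of $\mathcal Y$ of dimension greater than $n\nu-N-\eta n/2$ whose elements have the form
$$y=y_1+w\otimes x,\qquad y_1\in w^\perp\otimes\mathbb C^n,\qquad\|x\|\le\tau'\|y\|.$$
For nonzero such $y$, we have $\|y_1\|\ge\|y\|/2$ and
$$\|\Phi_w^*y_1\|=\|\Phi^*(w\otimes x)\|<\tau\|y_1\|.$$
By (3.9), the dimension of this subspace is at most
$$n(\nu-1)-(1-1/\nu)N+\eta n/2\le n\nu-N-\eta n/2.$$
This contradiction proves (3.10).

*Step 4: leaving one block out.* Let $\Pi_j$ be the orthogonal projector onto $\mathcal Y_j=(\sum_{l\ne j}U_lg_lS_l)^\perp$. Since $\mathcal Y_j\supset\mathcal Y$, property (3.10) passes to $\mathcal Y_j$. The space $\mathcal Y_j$ is independent of $U_j$. Condition on a value of it that has this property.

Fix a unit vector $y\in(\Lambda^r)^{a_j}$. Then $U_jy=\sum_\alpha y_\alpha\otimes u_\alpha$, where the $u_\alpha$ are the columns of $U_j$. Some $\alpha$ has $\|y_\alpha\|\ge d^{-1/2}$. For large $n$, the map $E:u\mapsto\Pi_j(y_\alpha\otimes u)$ has at least $4\nu d$ singular values $\ge\tau'/\sqrt d$. Restricting to real $u$ loses at most a factor $\sqrt2$, since $\operatorname{Re}(E^*E)\succeq E^*E/2$. Using only the randomness of $u_\alpha$, we get
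$$\Pr\big[\|\Pi_jU_jy\|\le2\lambda\big]\le\big(K_6\lambda/(\sigma\tau')\big)^{4\nu d}.$$

A net of unit vectors $y$ with mesh $\lambda\rho^{-K_1}$ has at most $(3\rho^{K_1}/\lambda)^{2\nu d}$ points. Take $\lambda=\rho^{-K_7}$ with $K_7$ large. A union bound over the net and over the at most $n\nu$ blocks shows that $\|\Pi_jU_jy\|\ge\lambda\|y\|$ for all $j$ and $y$, with a further failure probability of at most $\rho^{-2}$.

Finally, for $y_l\in g_lS_l$ and every $j$,
$$\Big\|\sum_lU_ly_l\Big\|\ge\|\Pi_jU_jy_j\|\ge\lambda\|y_j\|.$$
This proves the lemma. ∎

Given a bound $\delta>0$ on the noise, we run the algorithm of Theorem 3.2 with orthonormal bases. Singular values below $\sqrt\delta$ are treated as zero. Eigenvalues, and the entries used for matching, are treated as equal if they differ by less than $\sqrt\delta$.

**Theorem 3.4.** *Fix $\varepsilon$, a number $\alpha\ge1$, and a finite list of cores with scalar center. There is a constant $K$ with the following property. Let all cores come from the list, let (3.5) hold, and let $n_2\le\alpha n_1$. Let the factors be $\sigma$-perturbed and independent, except that $U_j,V_j$ may be congruent. Put $\rho=mn_2/\sigma$.*

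*With probability at least $1-1/\rho$ over the factors, the following holds. For every input within Frobenius distance $\delta\le\rho^{-K}$ of $(A_i)$, the algorithm returns, with probability at least $1-1/\rho$, exactly $t$ terms. After reordering, each is within $\rho^K\delta$ of the true term.*

*Proof.* Here $p$ and $q$ are bounded. Call a number *moderate* if it is at most $\rho^{O(1)}$. Call a linear map *tame* if it and its pseudo-inverse have moderate norms. Tameness is preserved by direct sums and by composition with tame isomorphisms. Each of the finitely many maps below that depend only on $p$, $q$ and one or two cores is tame.

For each run, complete the $q$ relevant rows of $C_j$ to a $\sigma$-perturbed square matrix $g_j$. Apply Lemma 3.5 to (3.6), with $\rho^3$ in place of $\rho$. Apply (3.8) to a maximal minor of each $C_j$ and $[C_j,C_l]$, and to the differences of the matching entries. With probability at least $1-1/\rho$, every run has the following properties.

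- The factors have moderate norms, and all $C_j$ and $[C_j,C_l]$ are tame and injective.
- $U$ on $M_{p+1}(G)$ and $V$ on $M_{q-p-1}(G^{\mathrm T})$ are tame and injective.
- The matching entries are $\rho^{-O(1)}$ apart.

By the first property, a tame change of variables brings any one or two blocks $G_j$ to a form that depends only on their cores. We check that every map whose range or kernel is computed in an exact run is tame.

First, $G^{[p]}$ is tame. By (F1), $(GV^{\mathrm T})^{[p]}$ is tame, with range $M_p(G)$. By (F2), $A^{[p]}$ is tame.

Second, $\operatorname{Sat}_p(A)$ is the kernel of $\Psi:y\mapsto(\Pi(y\wedge e_I))_{|I|=p}$, where $\Pi$ projects onto $M_p(A)^\perp$. Given $y$, write
$$y\wedge w=Uz(w)+\Pi(y\wedge w),$$
with $z$ linear into $M_p(G)$. Condition (3.1) says that $w\otimes x\mapsto z(w)\wedge x$ vanishes on a fixed $GL_q$-invariant subspace of $\Lambda^p\otimes\Lambda^1$. Since $U$ is tame and injective on $M_{p+1}(G)$, our $z$ satisfies this linear system up to a moderate multiple of $\|\Psi y\|$. The system is a direct sum of tame systems, one for each block. By Lemma 3.1, $z$ is within a moderate multiple of $\|\Psi y\|$ of a map $w\mapsto Gv\wedge w$. So $y$ is similarly close to $UGv\in\ker\Psi$, and $\Psi$ is tame.

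Third, $v\mapsto UGv$ is tame and injective by (F2). As $B=UGQ$ has orthonormal columns, $Q$ is tame. The preceding arguments therefore apply to the second saturation, and $P$ is tame.

Fourth, up to $P$ and $Q$, the map defining $\mathcal N(H)$ is the direct sum of the tame maps $(Y_{lj},Z_{lj})\mapsto Y_{lj}G_j-G_lZ_{lj}$. The center is the kernel of the map that takes commutators with an orthonormal basis of $\mathcal N(H)$. Up to tame isomorphisms and zero rows, this is a direct sum of maps that depend on one core each.

By the perturbation theorems of Weyl and Wedin [20], truncation at $\sqrt\delta$ gives the correct rank at each of these steps when $K$ is large. Each computed basis is within a moderate multiple of $\delta$ of an orthonormal basis from an exact run. The same bound holds for $R$ and $L$, whose entries are inner products with these bases.

Since the cores have scalar center, a Gaussian central element has $Y=P\operatorname{diag}(\lambda_jI)P^{-1}$. The vector $(\lambda_j)$ is the image of a standard Gaussian vector under a tame isomorphism. Except with probability $\rho^{-2}$, its norm is moderate and its entries are $\rho^{-O(1)}$ apart. The Bauer–Fike theorem [20] and the contour integral for spectral projectors then give exactly $t$ clusters, with projectors within a moderate multiple of $\delta$ of the $Y_j$. The bound for $LY_jHR$ follows. There are at most $m\le\rho$ runs, and the third property ensures that they are matched correctly. ∎

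Two remarks follow.

**Remark 3.1.** Theorem 3.4 covers GJBD under (1.2). In that case, perturbing $C_j$ means perturbing the coordinates of each $D_{ij}$. It also gives a stable algorithm for rank-one terms in the range $t\le(1-\varepsilon)(n_1+n_2)$ of [16].

**Remark 3.2.** Theorem 3.3 limits a class of methods. It does not assert that the problem is computationally hard, or that the terms fail to be unique, beyond the threshold.

## 4 Numerical method

With $p$ and $q$ chosen as in Theorem 3.2, one run has three stages.

**Stage 1 – column saturation.** Compute a basis $B$ of $\operatorname{Sat}_p(A)$, and solve $A=BR$. The number of columns of $B$ is $\sum_jb_j$.

**Stage 2 – row saturation.** Compute a basis $H^{\mathrm T}$ of $\operatorname{Sat}_{q-p-1}(B^{\mathrm T})$, and solve $B=LH$. The number of rows of $H$ is $\sum_ja_j$.

**Stage 3 – block separation.** Compute the spectral projectors $Y_j$ of a random central element of $\mathcal N(H)$, and return the terms $LY_jHR$.

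Stage 3 is the known full rank problem, and we solve it with the idea of [5], [11], [19].

**Remark 4.1.** For generic exact GJBD, Stage 3 can instead use a two-sided form of the eigenvector method of [2]. Write $H=\sum_ie_iH_i$. Generically, $H_2$ is nonsingular and $H_2^{-1}H_1$ has simple eigenvalues. Let $X$ be its eigenvector matrix. Each eigenvector belongs to one block, and the GJBD cores are indecomposable. So the blocks are the connected components of the joint nonzero pattern of the matrices $X^{-1}H_2^{-1}H_iX$.

All matrices in this version have $O(n)$ rows and columns. If an eigendecomposition is counted at cubic cost, Corollary 3.1 takes $O(mn^3)$ operations. The hidden constant is exponential in $q$.

## 5 Examples

These examples are consequences of the theorems. We report no numerical experiments.

**Example 5.1.** For GJBD with equal blocks, (1.2) allows the following limiting ratios of sources to sensors. Methods that need a mixing matrix of full column rank stop at ratio one.

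| Block size $d$ | 1 | 2 | 3 | 4 | large fixed $d$ |
|---|---|---|---|---|---|
| $\sum_jd_j/n$ | $2$ | $8/5$ | $16/11$ | $128/93$ | $\approx1+(\pi d)^{-1/2}$ |

**Example 5.2.** A small number of slices already passes ratio one. Take symmetric $2\times2$ blocks, $q=8$ and $p=3$. By (F3), $\dim M_3(G_j)=\dim M_4(G_j)=90$, while $\binom83=\binom85=56$. By Lemma 3.4 and Theorem 3.1, eight generic symmetric matrices of this form suffice to separate $(56/45-o(1))n$ sources.

**Example 5.3.** The core $I_\ell$ has weight $\ell$. So generic rank-$(\ell_j,\ell_j,1)$ terms of bounded unknown sizes are recovered when $\sum_j\ell_j\le(1-\varepsilon)(n_1+n_2)$, under the size conditions in (3.5).

## 6 Conclusion

A matrix polynomial in anticommuting variables reduces overcomplete blind BTD to ordinary block diagonalization. For bounded connected cores and generic factors, this gives uniqueness and polynomial-time recovery under (3.5). For GJBD, the resulting range is optimal among rank-additive flattenings of the form $\sum_iA_i\otimes B_i$. Under the assumptions of Theorem 3.4, the recovery is stable.

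Our cost grows at least exponentially with the bound $d$. It remains open whether a comparable amount of overcompleteness can be handled in time polynomial in both $n$ and $d$.
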